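\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\wt}{\widetilde}

\title{An inverse problem related to water artificial recirculation: recovering a reservoir from the response of one generic pump}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recirculation pump interacts with a reservoir through two scalar signals: the flow rate that it imposes and the head that it must supply. In this work we ask whether the relation between them determines the reservoir. We use the three-dimensional Smagorinsky recirculation model of Fern\'andez, Mart\'inez and Alvarez-V\'azquez, without buoyancy, starting from rest, in an arbitrary smooth bounded domain. We prove that the answer is yes when the fixed velocity profile on the openings of the pump belongs to an open dense set. One weighted time average of the head, known for all small flow rates of either sign on an arbitrarily short time interval, then determines both viscosities, and determines the domain and the profile up to a Euclidean isometry. No genericity is required of the competing reservoir. Finally, an example shows that the linearized response does not suffice to locate the openings.
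\end{abstract}

\section{Introduction: The identification problem}

Eutrophic lakes can be aerated by pumping water from a collector near the surface to an injector near the bottom. Fern\'andez, Mart\'inez and Alvarez-V\'azquez \cite{FMA} posed the scheduling of such pumps as an optimal control problem. In their model the water obeys the Navier-Stokes equations with a Smagorinsky eddy viscosity, and each pump acts through one function of time, its flow rate, which multiplies a fixed normal velocity profile. The shape of the basin and the turbulent viscosity are data of that problem. In practice, sediments change the first, and the second has to be calibrated.

The operator of a pump does have a measurement at hand, namely the pressure difference, or head, needed to produce a given flow rate. It is natural to ask, in the spirit of Kac \cite{Kac}, whether one can recognize the reservoir from this alone. The input and the output are both scalar functions of time, whereas the unknown is a three-dimensional domain.

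The identification of geometry from viscous flows has been studied with spatially resolved data. An obstacle in a known container is determined by the velocity and the stress on an open piece of the outer boundary \cite{ACFKO,DFO}, and Kian, Oksanen and Zhao \cite{KOZ} recover a manifold from a local source-to-solution map of the Navier-Stokes equations. For scalar equations, nonlinearity is known to help \cite{KLU}. The closest results are those of Tzou \cite{Tzou} and of Salo and Tzou \cite{ST}, where it allows the observation to be reduced to one point; the spatial shape of the input is still freely chosen. Chen and Wang \cite{CW} reconstruct a drum from its spectrum and the nonlinear couplings between its modes. To our knowledge, the recovery of a three-dimensional viscous flow domain from one scalar input and one scalar output has not been considered.

We show that it is possible, in the absence of buoyancy, for every smooth domain and an open dense set of profiles (Theorems \ref{th:generic} and \ref{th:main}). The reason is that the Smagorinsky stress is not smooth at rest. Its contribution to the head is a superposition of rectified copies of the strain signals at all points of the reservoir, and we show that the individual signals can be recovered from it. This step adapts the equimeasurability argument of Plotkin, Rudin and Hardin for isometries of $L^p$ \cite{Rudin,Hardin}; see \cite{Ros} for a related use with stable processes. The signals come without any indication of the points that produced them. We recover the geometry by testing with jets of harmonic functions, as is done for harmonic morphisms \cite{Fug}. The harmonic functions that we need are generated by the viscous boundary layer.

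Section 2 states the problem. Section 3 expands the response at small amplitudes and at high frequencies, and shows that our hypothesis is generic. Section 4 proves uniqueness, and Section 5 gives the example.

\section{Mathematical formulation of the inverse problem}

We describe in turn the reservoir, the flow and the measurement.

\subsection{The reservoir}

Let $\Omega\subset\R^3$ be bounded, open and connected, with $C^\infty$ boundary $\Gamma$ and outward unit normal $\bn$. The boundary may be disconnected, so submerged bodies are allowed. The collector $\Gamma_C$ and the injector $\Gamma_T$ are disjoint nonempty open subsets of $\Gamma$ whose union is not dense. A \emph{profile} is a function $b\in C^\infty(\Gamma)$ such that
\[
b\ge0\ \text{on }\Gamma_C,\qquad b\le 0\ \text{on }\Gamma_T,\qquad b=0\ \text{elsewhere},\qquad \int_{\Gamma_C}b=-\int_{\Gamma_T}b=1 .
\]
In the notation of \cite{FMA}, $b=\wt\varphi^k/\mu(C^k)-\varphi^k/\mu(T^k)$ for one pump $k$, with the sign chosen so that a positive flow leaves through the collector. Any other pumps are off, and their openings act as walls.

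A \emph{reservoir} is a quadruple $\mathcal R=(\Omega,b,\nu,\nu_{tur})$, where the constants $\nu,\nu_{tur}>0$ are the kinematic and turbulent viscosities.

\subsection{The flow rate and the hydrodynamic model}

Fix any $T,c>0$. As in the continuous problem of \cite{FMA}, the flow rate may have either sign and belongs to
\[
\mathcal U_{ad}=\{g\in \mathcal U:\ \|g\|_{H^1(0,T)}\le c\},\qquad \mathcal U=\{g\in H^1(0,T):\ g(0)=0\}.
\]
The velocity solves
\begin{equation}\label{eq:state}
\left\{\begin{array}{ll}
\partial_t\bv+\nabla\bv\,\bv-\operatorname{div}\Xi(\bv)+\nabla p=\mathbf 0,\quad \nabla\cdot\bv=0 &\text{in }\Omega\times(0,T),\\
\bv=g(t)\,b\,\bn &\text{on }\Gamma\times(0,T),\\
\bv(0)=\mathbf 0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $e(\bv)=\frac12(\nabla\bv+\nabla\bv^t)$ and $\Xi(\bv)=2\nu\, e(\bv)+2\nu_{tur}|e(\bv)|\,e(\bv)$.

Let $\mathbf X$ be the space of divergence-free fields in $W^{1,3}_0(\Omega)^3$, and let $\bz\in C^\infty(\overline\Omega)^3$ be the steady Stokes flow with trace $b\bn$. By \cite{FAM}, for each $g\in\mathcal U$ there is a unique solution with $\bv-g\bz\in L^\infty(0,T;\mathbf X)$ and $\partial_t\bv\in L^2(0,T;L^2)$, the equation being tested against $\mathbf X$.

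\subsection{The measurement and the inverse problem}

The \emph{head} of the pump is
\begin{equation}\label{eq:head}
\mathcal H_g(t)=\int_\Omega \Big[(\partial_t\bv+\nabla\bv\,\bv)\cdot\bz+\Xi(\bv):e(\bz)\Big].
\end{equation}
By the equation, $\bz$ may be replaced here by any element of $\bz+\mathbf X$. For smooth solutions, $\mathcal H_g=\int_\Gamma b\,(\bn\cdot\Xi(\bv)\bn-p)$, so $g\mathcal H_g$ is the power of the boundary stresses per unit density. If the openings are flat, the viscous term vanishes, and $\mathcal H_g$ is the difference between the weighted mean pressures at the injector and at the collector.

We keep only one number from each experiment:
\[
\mathcal K(g)=\int_0^T(T-t)\,\mathcal H_g(t)\,dt .
\]
The problem is to decide whether $\mathcal K:\mathcal U_{ad}\to\R$ determines $\mathcal R$ up to an isometry of $\R^3$.

\section{Mathematical analysis of the state equation}

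Let $\mathbf H$ be the closure of $\mathbf X$ in $L^2$, and let $A$ be the Stokes operator on $\mathbf H$ with viscosity $\nu$. It is positive and self-adjoint, with compact inverse, and $\|A^{-1}\bw\|_{H^{k+2}}\le C_k\|\bw\|_{H^k}$ (see \cite{Sohr}). Let $\phi_0$ be harmonic in $\Omega$ with $\partial_n\phi_0=b$. Then $\ff=\bz-\nabla\phi_0$ is the orthogonal projection of $\bz$ onto $\mathbf H$. For $g\in\mathcal U$ and $\lambda>0$ we set
\[
\bu(t)=\bz-e^{-tA}\ff,\qquad \by_g(t)=\int_0^t g'(s)\,\bu(t-s)\,ds,\qquad \bu_\lambda=\lambda\int_0^\infty e^{-\lambda t}\,\bu(t)\,dt .
\]
Thus $\bu$ is the linearized response to a sudden start of the pump, and $\bu(0)=\nabla\phi_0$.

\begin{lemma}\label{lem:linear}
(i) The field $\by_g$ belongs to $H^1(0,T;L^2)\cap L^2(0,T;H^2)$, and hence to $C([0,T];H^1)\cap L^4(0,T;W^{1,3})$. It solves the time-dependent Stokes system with trace $gb\bn$ and zero initial value.

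(ii) All spatial derivatives of $\bu$ are bounded on $K\times(0,\infty)$, for each compact $K\subset\Omega$, and are analytic in $t>0$.

(iii) The field $\bu_\lambda$ solves $\lambda\bu_\lambda-\nu\Delta\bu_\lambda+\nabla p_\lambda=\mathbf 0$, $\nabla\cdot\bu_\lambda=0$, with trace $b\bn$. It is smooth on $\overline\Omega$ and real analytic in $\Omega$.
\end{lemma}

\begin{proof}
The field $\mathbf z=\by_g-g\bz$ solves $\mathbf z'+A\mathbf z=-g'\ff$, $\mathbf z(0)=\mathbf 0$. So (i) follows from maximal $L^2$ regularity and interpolation.

Analyticity in (ii) is that of the semigroup. The field $\operatorname{curl}\bu$ solves the heat equation, is bounded and continuous on $[0,\infty)$ with values in $H^{-1}$, and vanishes at $t=0$. Its extension by zero therefore solves the heat equation in $\Omega\times\R$, and interior estimates bound all its derivatives on $K\times\R$. Since $\Delta\bu=-\operatorname{curl}\operatorname{curl}\bu$ and $\bu$ is bounded in $L^2$, (ii) follows.

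Finally, $\bu_\lambda=\bz-\lambda(\lambda+A)^{-1}\ff$ solves the system in (iii). It is analytic because $\Delta(\lambda-\nu\Delta)\bu_\lambda=\mathbf 0$.
\end{proof}

We put $\by^*(t)=\int_0^{T-t}\bu(s)\,ds$. This is the time reversal of $\by_g$ for $g(t)=t$. It solves the backward Stokes system, has trace $(T-t)b\bn$, and vanishes at $t=T$.

\begin{lemma}[Small amplitudes]\label{lem:expansion}
For each $g\in\mathcal U$, as $\epsilon\to0$ with either sign,
\[
\mathcal K(\epsilon g)=\epsilon\, Z(g)+\epsilon^2\,Q(g)+\epsilon|\epsilon|\,F(g)+o(\epsilon^2),
\]
where, with integrals over $\Omega\times(0,T)$,
\begin{gather*}
Z(g)=\iint \big[\partial_t\by_g\cdot\by^*+2\nu\, e(\by_g):e(\by^*)\big],\qquad Q(g)=\iint(\nabla\by_g\,\by_g)\cdot\by^*,\\
F(g)=2\nu_{tur}\iint|e(\by_g)|\,e(\by_g):e(\by^*).
\end{gather*}
In particular, the restriction of $\mathcal K$ to $\mathcal U_{ad}$ determines $Z$, $Q$ and $F$ on $\mathcal U$.
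\end{lemma}

\begin{proof}
Let $\bv$ correspond to $\epsilon g$, and put $\mathbf Y=\epsilon\by_g$, $\br=\bv-\mathbf Y$. We subtract the two equations and test with $\br(t)\in\mathbf X$. For matrices we have $(|E|E-|E'|E'):(E-E')\ge\frac12|E-E'|^3$. Also $-\int(\nabla\bv\,\bv)\cdot\br=\int(\nabla\br\,\bv)\cdot\mathbf Y$. Hence
\[
\frac12\frac{d}{dt}\|\br\|_{L^2}^2+2\nu\|e(\br)\|_{L^2}^2+\nu_{tur}\|e(\br)\|_{L^3}^3
\le C\big(\|\mathbf Y\|_{W^{1,3}}^2\|\br\|_{W^{1,3}}+\|\mathbf Y\|_{W^{1,3}}\|\br\|^2_{W^{1,3}}\big).
\]
The inequalities of Korn and Young give $\int_0^T(\|\br\|_{H^1}^2+\|\br\|_{W^{1,3}}^3)\,dt\le C|\epsilon|^3$. So $\bv/\epsilon\to\by_g$ in $L^2(0,T;H^1)$, and $\bv/\epsilon$ is bounded in $L^3(0,T;W^{1,3})$. It follows that
\[
\frac{\nabla\bv\,\bv}{\epsilon^2}\to\nabla\by_g\,\by_g\ \text{ in }L^1(0,T;L^{3/2}),\qquad
\frac{|e(\bv)|e(\bv)}{\epsilon|\epsilon|}\rightharpoonup|e(\by_g)|e(\by_g)\ \text{ in }L^{3/2}(\Omega\times(0,T)).
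\]
In the definition of $\mathcal K$ we may replace $(T-t)\bz$ by $\by^*$. The term $\iint[\partial_t\br\cdot\by^*+2\nu\, e(\br):e(\by^*)]$ then vanishes, by integration by parts in time and the equation for $\by^*$. The remaining terms give the expansion.
\end{proof}

The geometry will be read from $F$. From $Z$ and $Q$ we need only a length scale and a sign.

\begin{lemma}\label{lem:ZQ}
The functional $Z$ determines $I=\int_\Omega|\nabla\phi_0|^2>0$. If $\int_\Gamma b\,|\nabla\phi_0|^2\ne0$, then $Q\not\equiv0$.
\end{lemma}

\begin{proof}
We replace $\by^*$ by $(T-t)\bz$ in $Z$ and use $\int_\Omega e(\by_g):e(\bz)=g\,\|e(\bz)\|_{L^2}^2$. This gives
\[
Z(g)=\int_0^Tg'(s)\,\ell(T-s)\,ds,\qquad \ell(t)=\int_0^t\!\!\int_\Omega\bu\cdot\bz+\nu t^2\|e(\bz)\|^2_{L^2}.
\]
So $Z$ determines $\ell'(0)=\int_\Omega\nabla\phi_0\cdot\bz=I$.

Now take $g=\sin Nt$. Let $\lambda_k$ be the eigenvalues of $A$, and $f_k$ the coefficients of $\ff$ in an orthonormal eigenbasis. The $k$-th coefficient of $\by_g-g\nabla\phi_0$ is $f_k\lambda_k\int_0^te^{-\lambda_k(t-s)}\sin Ns\,ds$, of modulus at most $|f_k|\min(1,2\lambda_k/N)$. Hence $\by_g-g\nabla\phi_0\to\mathbf 0$ in $L^\infty(0,T;L^2)$ as $N\to\infty$.

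Moreover, $\by^*(T-t)=t\bz-A^{-1}\ff+A^{-1}e^{-tA}\ff$ has $H^3$ norm $O(t^{-1/2})$, so $\nabla\by^*\in L^1(0,T;L^\infty)$. We can therefore pass to the limit in
\[
Q(g)=\int_0^T\Big[g^2(T-t)\int_\Gamma b^3-\int_\Omega(\nabla\by^*\,\by_g)\cdot\by_g\Big]dt .
\]
After integrating by parts back, the limit is $\frac12\iint(\nabla^2\phi_0\nabla\phi_0)\cdot\by^*=\frac{T^2}{8}\int_\Gamma b\,|\nabla\phi_0|^2$.
\end{proof}

The next lemma is a boundary layer expansion of the classical Vishik-Lyusternik type \cite{VL}, in which we keep track of the symbols. We use the fact that the Neumann-to-Dirichlet map of the Laplacian is a classical pseudodifferential operator on $\Gamma$ with principal symbol $|\xi|^{-1}$ \cite[Chapter 7]{Taylor}. Solutions of Neumann problems are normalized to have zero mean on $\Gamma$.

\begin{lemma}[High frequencies]\label{lem:layer}
For each $b\in C^\infty(\Gamma)$ with zero mean, there are harmonic functions $\phi_j=\phi_j[b]\in C^\infty(\overline\Omega)$, linear in $b$ and independent of the viscosities, such that
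\begin{equation}\label{eq:asym}
\bu_\lambda\sim\sum_{j\ge0}(\nu/\lambda)^{j/2}\,\nabla\phi_j\qquad\text{in }C^\infty_{loc}(\Omega),\text{ as }\lambda\to\infty .
\end{equation}
The map $b\mapsto\phi_j|_\Gamma$ is a classical pseudodifferential operator of order at most $j-1$. Its symbol of that order is $c_j|\xi|^{j-1}$, with $c_j\neq0$ for odd $j$. If $b$ is a profile, $\phi_1$ is not constant.
\end{lemma}

\begin{proof}
\emph{A scalar expansion.} Put $\mu=(\lambda/\nu)^{1/2}$, and let $E_\mu h$ solve $(\mu^2-\Delta)W=0$ in $\Omega$, $W|_\Gamma=h$. For smooth $h$ we have, uniformly on $\Gamma$,
\begin{equation}\label{eq:DN}
\partial_nE_\mu h\sim\sum_{k\ge0}\mu^{1-k}D_kh .
\end{equation}
Here $D_k$ is a differential operator of order at most $k$, whose symbol of order $k$ is the term of degree $k$ in the Taylor series of $\sqrt{1+|\xi|^2}$. In particular $D_0=1$, and $D_1$ is multiplication by a function.

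To see this, put $\rho=\mu\operatorname{dist}(\cdot,\Gamma)$. In normal coordinates,
\[
\mu^{-2}\Delta\sim\partial_\rho^2+\sum_{k\ge1}\mu^{-k}\rho^{k-1}\alpha_k\partial_\rho+\sum_{k\ge2}\mu^{-k}\rho^{k-2}L_k,
\]
with functions $\alpha_k$ and second order operators $L_k$ on $\Gamma$, and $L_2=\Delta_\Gamma$. We solve recursively for $W\sim e^{-\rho}\sum_k\mu^{-k}W_k$, with $W_0=h$ and, for $k\ge1$, with $W_k$ a polynomial in $\rho$ vanishing at $\rho=0$. By induction, $W_k$ contains at most $k$ derivatives of $h$, and only $L_2$ contributes to those of order $k$. These terms are thus the same as in the formal expansion of $\exp(-\rho\sqrt{1-\mu^{-2}\Delta_\Gamma})\,h$. We truncate the series and cut it off away from $\Gamma$. The maximum principle and elliptic estimates then bound the error in $C^1(\overline\Omega)$, with the loss of a fixed power of $\mu$. This proves \eqref{eq:DN}.

\emph{Construction of $\phi_j$.} Given $\phi_0,\dots,\phi_N$, define on $\Gamma$ the fields $\ba_0=b\bn-\nabla\phi_0=-\nabla_\Gamma\phi_0$ and $\ba_j=-\nabla\phi_j$ for $j\ge1$. With $E_\mu$ acting on Cartesian components, put
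\[
\Phi_N=\sum_{j\le N}\mu^{-j}\phi_j,\qquad \bw_N=\sum_{j\le N}\mu^{-j}E_\mu\ba_j .
\]
Then $\nabla\Phi_N+\bw_N$ satisfies the momentum equation and the boundary condition of Lemma \ref{lem:linear}(iii). We have to make its divergence small. On $\Gamma$ we have $\nabla\cdot\bw_N=\bn\cdot\partial_n\bw_N+\operatorname{div}_\Gamma\bw_N$, which has a full expansion by \eqref{eq:DN}. Suppose that
\begin{equation}\label{eq:induction}
\nabla\cdot\bw_N=\mu^{-N}\beta_{N+1}+O(\mu^{-N-1})\quad\text{on }\Gamma .
\end{equation}
This holds for $N=0$ with $\beta_1=-\Delta_\Gamma\phi_0$, since $\ba_0$ is tangential.

The function $W=\nabla\cdot\bw_N$ solves $(\mu^2-\Delta)W=0$, and $\bw_N$ has zero total flux. By Green's formula,
\[
0=\mu^2\int_\Omega W=\int_\Gamma\partial_nW=\int_\Gamma W\,\partial_nE_\mu1 .
\]
Since $\partial_nE_\mu 1=\mu+O(1)$, we get $\int_\Gamma\beta_{N+1}=0$. So we may define $\phi_{N+1}$ by $\partial_n\phi_{N+1}=\beta_{N+1}$. The new term cancels the leading term of \eqref{eq:induction}, and the induction continues.

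\emph{Symbols.} The construction says that, for $j\ge1$,
\[
\sum_{k=0}^j\bn\cdot D_k\ba_{j-k}+\operatorname{div}_\Gamma\ba_{j-1}=0 .
\]
Commuting $\bn$ with $D_k$ produces only terms of lower order. By induction, $b\mapsto\partial_n\phi_j$ is therefore pseudodifferential of order at most $j$, with leading symbol of the form $c_j|\xi|^j$. The leading symbols of $\bn\cdot\ba_j$ and $\operatorname{div}_\Gamma\ba_j$ are $(\delta_{j0}-c_j)|\xi|^j$ and $c_j|\xi|^{j+1}$. So the series $P(z)=\sum c_jz^j$ satisfies $\sqrt{1+z^2}\,(1-P)+zP=0$, that is,
\[
P(z)=1+z^2+z\sqrt{1+z^2}.
\]
In particular $c_{2k+1}=\binom{1/2}{k}\ne0$.

\emph{The remainder.} By the maximum principle, $\nabla\cdot\bw_N=O(\mu^{-N})$ throughout $\Omega$. It has zero mean, so it equals $\nabla\cdot\mathbf h$ for some $\mathbf h\in H^1_0$ with $\|\mathbf h\|_{H^1}=O(\mu^{-N})$ (see \cite{Sohr}). The field $\br=\bu_\lambda-\nabla\Phi_N-\bw_N+\mathbf h$ is divergence-free and has zero trace. Testing its equation with $\br$ gives
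\[
\mu^2\|\br\|_{L^2}^2+\|\nabla\br\|_{L^2}^2\le\mu^2\|\mathbf h\|_{L^2}^2+\|\nabla\mathbf h\|_{L^2}^2 .
\]
Since $\bw_N$ is exponentially small on compact subsets of $\Omega$, \eqref{eq:asym} holds in $L^2_{loc}$. All derivatives of $\bu_\lambda$ are locally bounded uniformly in $\lambda$, by Lemma \ref{lem:linear}(ii). As $N$ is arbitrary, interpolation gives \eqref{eq:asym} in $C^\infty_{loc}$.

Finally, if $\phi_1$ is constant, then $\Delta_\Gamma\phi_0=0$, and so $\nabla_\Gamma\phi_0=\mathbf 0$. If $b$ is a profile, $\nabla\phi_0$ then vanishes on an open piece of the wall. Uniqueness in the Cauchy problem for harmonic functions gives $b=0$, a contradiction.
\end{proof}

For a harmonic function $\phi$ we write $J\phi=(\nabla^2\phi,\nabla^3\phi,\nabla^4\phi)$. This jet takes values in the space $\mathbb J$ of triples of trace-free symmetric tensors of orders $2$, $3$ and $4$, which has dimension $5+7+9=21$. We will use the null cone
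\[
\mathcal C=\{\omega\in\mathbb C^3\setminus\{0\}:\ \omega\cdot\omega=0\}.
\]
It is a connected complex manifold, so a product of polynomials vanishes on it only if one factor does. The tensors $\omega^{\otimes k}$, $\omega\in\mathcal C$, span the complex trace-free symmetric tensors of order $k$.

\begin{definition}[Nondegenerate profiles]
A profile $b$ is \emph{nondegenerate} if:
\begin{itemize}
\item[(N1)] at some point $x_0\in\Omega$, the jets $J\phi_j(x_0)$, $j\ge0$, span $\mathbb J$;
\item[(N2)] $\int_\Gamma b\,|\nabla\phi_0|^2\ne0$.
\end{itemize}
\end{definition}

\begin{theorem}[Genericity of nondegenerate profiles]\label{th:generic}
For every $\Omega$, $\Gamma_C$ and $\Gamma_T$ as in Section 2.1, the nondegenerate profiles are open and dense among all profiles, in the $C^\infty$ topology.
\end{theorem}

\begin{proof}
Both conditions are open, since $\phi_j[b]$ depends continuously on $b$.

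To prove density, fix a profile $b$ and a point of $\Gamma$ where $b>0$. Choose Cartesian coordinates $x=(x',x_3)$ centred there, with $\bn(0)=-\mathbf e_3$. Let $\chi\ge0$ be a smooth cutoff on $\Gamma$, equal to $1$ near $0$, and supported in a piece of $\{b>0\}$ that is a graph over $x'$.

Consider the harmonic functions $\operatorname{Re}(a\,e^{i\xi\cdot x'-|\xi|x_3})$, with $a\in\mathbb C$ and $\xi\in\R^2\setminus\{0\}$. Their jets at $\mathbf e_3$ span $\mathbb J$. Indeed, if $(G_2,G_3,G_4)\in\mathbb J$ is orthogonal to all of them, then by homogeneity each $G_k$ annihilates $(i\xi,-|\xi|)^{\otimes k}$ for all $\xi$. The vectors $(i\xi,-|\xi|)$ give infinitely many points of the irreducible conic $\omega\cdot\omega=0$. So $G_k$ annihilates $\omega^{\otimes k}$ for all $\omega\in\mathcal C$, and $G_k=0$.

Choose $h_1,\dots,h_{21}$ of this form, with frequencies $\xi_m$, whose jets at $\mathbf e_3$ are a basis. After a small perturbation, the numbers $|\xi_m|$ are distinct. Put
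\[
b_N=\chi\Big(\sum_{m=1}^{21}h_m(Nx',0)-\delta_N\Big),
\]
where the constant $\delta_N=O(N^{-\infty})$ makes the mean zero. For fixed $N$ and small $s$, $b+sb_N$ is a profile.

A classical pseudodifferential operator of order $k$ with leading symbol $p$ maps $\chi e^{iN\xi\cdot x'}$ to $N^k\big(p(x,\xi)\chi e^{iN\xi\cdot x'}+O(1/N)\big)$. By Lemma \ref{lem:layer}, therefore, uniformly on $\Gamma$,
\begin{equation}\label{eq:packet}
N^{1-j}\phi_j[b_N]=c_j\,\chi\sum_m|\xi_m|_x^{\,j-1}\,h_m(Nx',0)+O(1/N).
\end{equation}
Here $|\cdot|_x$ is the cotangent norm of $\Gamma$, which is Euclidean at $0$.

The functions $N^{1-j}\phi_j[b_N](x/N)$ are thus harmonic and uniformly bounded on the domains $N\Omega$. These domains converge to $\{x_3>0\}$ and satisfy a uniform exterior ball condition. By the usual barriers, any limit of the functions takes the limiting boundary values. A bounded harmonic function in a half-space is determined by its boundary values. So the functions converge, locally smoothly in the half-space, to $c_j\sum_m|\xi_m|^{j-1}h_m$.

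For $j=1,3,\dots,41$ we have $c_j\ne0$, and $(|\xi_m|^{j-1})$ is an invertible Vandermonde matrix. Hence, for large $N$, these 21 jets $J\phi_j[b_N](\mathbf e_3/N)$ are a basis of $\mathbb J$. The determinant of the corresponding jets for $b+sb_N$ is a polynomial in $s$ with nonzero leading coefficient. So (N1) holds for all but finitely many $s$.

For (N2), put $\psi_N=\phi_0[b_N]$. The coefficient of $s^2$ in $\int_\Gamma(b+sb_N)|\nabla\phi_0+s\nabla\psi_N|^2$ is
\[
3\int_\Gamma b\,b_N^2+\int_\Gamma b\,|\nabla_\Gamma\psi_N|^2+2\int_\Gamma b_N\,\nabla_\Gamma\phi_0\cdot\nabla_\Gamma\psi_N .
\]
As $N\to\infty$, the first term has a positive limit. The second has nonnegative lower limit, since $\nabla_\Gamma\psi_N\to\mathbf 0$ uniformly on $\{b\le0\}$. The third is the quadratic form, evaluated at $b_N$, of an operator of order zero with purely imaginary leading symbol. The symmetric part of that operator is compact and $b_N\rightharpoonup0$ in $L^2$, so this term tends to zero. For large $N$, then, (N2) also holds for all but finitely many $s$. Letting $s\to0$ proves density.
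\end{proof}

\section{Mathematical analysis of the inverse problem}

We now compare $\mathcal R$ with a second reservoir $\wt{\mathcal R}$, whose objects carry tildes. Let $\mathbb S$ be the five-dimensional space of real trace-free symmetric $3\times3$ matrices. The \emph{strain signal} of $(x,G)\in\Omega\times\mathbb S$ is
\[
k_{x,G}(t)=G:e(\bu(t))(x),\qquad t>0 .
\]
It is bounded and analytic, by Lemma \ref{lem:linear}. We say that $(x,G)$ and $(\wt x,\wt G)\in\wt\Omega\times\mathbb S$ are \emph{matched} if $k_{x,G}=\wt k_{\wt x,\wt G}$. Equivalently,
\begin{equation}\label{eq:match}
G:e(\bu_\lambda)(x)=\wt G:e(\wt\bu_\lambda)(\wt x)\qquad\text{for all }\lambda>0 .
\end{equation}

The following is an elementary signed version of the equimeasurability theorem \cite{Rudin,Hardin}.

\begin{lemma}\label{lem:measure}
Let $\varrho$ be a finite signed Borel measure on $\R^m$ with $\int|z|^2\,d|\varrho|<\infty$. If
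\[
\int|\alpha_0+\alpha\cdot z|\,(\alpha_0+\alpha\cdot z)\,d\varrho(z)=0\qquad\text{for all }(\alpha_0,\alpha)\in\R\times\R^m,
\]
then $\varrho=0$.
\end{lemma}

\begin{proof}
The third derivative of $|s|s$ is four times the Dirac mass. Differentiating three times in $\alpha_0$, in the sense of distributions, shows that the image of $\varrho$ under $z\mapsto\alpha\cdot z$ is zero for each $\alpha$. Hence the Fourier transform of $\varrho$ vanishes.
\end{proof}

\begin{lemma}[Recovery of the strain signals]\label{lem:match}
For every reservoir, $F\not\equiv0$. If $F=\wt F$, then almost every point of $\Omega\times\mathbb S$ is matched with some point of $\wt\Omega\times\mathbb S$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the standard Gaussian measure on $\mathbb S$. By rotation invariance, $|E|^3=C_0\int|G:E|^3\,d\mathcal N(G)$ for $E\in\mathbb S$, with $C_0>0$. Differentiating in the direction $E^*\in\mathbb S$ gives
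\begin{equation}\label{eq:gauss}
|E|\,E:E^*=C_0\int|G:E|\,(G:E)\,(G:E^*)\,d\mathcal N(G).
\end{equation}
Let $g_n(t)=t^{n+1}/(n+1)$, $n\ge0$. On $(0,T)\times\Omega\times\mathbb S$, with the measure $dt\,dx\,d\mathcal N$, define
\[
m_n=G:e(\by_{g_n}(t))(x)=\int_0^ts^n\,k_{x,G}(t-s)\,ds,\qquad
w=G:e(\by^*(t))(x)=\int_0^{T-t}k_{x,G}(s)\,ds .
\]
These functions are continuous and belong to $L^3$. Let $\Theta=\{m_0w\ne0\}$. By analyticity, for each $(x,G)$ either $k_{x,G}\equiv0$, or $(t,x,G)\in\Theta$ for almost every $t$.

Define the continuous map $\pi=(m_n/m_0)_{n\ge1}:\Theta\to\R^{\mathbb N}$. Let $\varrho$ be the image under $\pi$ of the signed measure
\[
2\nu_{tur}C_0\,|m_0|\,m_0\,w\;dt\,dx\,d\mathcal N .
\]
It is finite, and each coordinate $z_n$ is square integrable with respect to $|\varrho|$. By \eqref{eq:gauss}, for finite sums,
\[
F\Big(\sum_{n\ge0}\alpha_ng_n\Big)=\int\Big|\alpha_0+\sum_{n\ge1}\alpha_nz_n\Big|\Big(\alpha_0+\sum_{n\ge1}\alpha_nz_n\Big)\,d\varrho(z).
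\]
By Lemma \ref{lem:measure}, $F$ determines all finite-dimensional marginals of $\varrho$, and hence $\varrho$ itself.

We claim that no cancellation occurs in forming $\varrho$. The $m_n$ are the moments on $(0,T)$ of the function $s\mapsto\mathbf 1_{\{s<t\}}\,k_{x,G}(t-s)$. If two points of the disjoint union of $\Theta$ and $\wt\Theta$ have the same image in $\R^{\mathbb N}$, the two corresponding functions are proportional, with a factor $a\ne0$. A nonzero analytic signal vanishes on no interval. So the two points have the same $t$, and their signals are proportional on all of $(0,\infty)$. The two values of $|m_0|m_0w$ are then in the ratio $|a|^3$, and have the same sign. Consequently,
\begin{equation}\label{eq:nocancel}
\varrho(\pi(K))\ne0\quad\text{if $K\subset\Theta$ is compact, has positive measure, and $m_0w$ has one sign on $K$.}
\end{equation}

The nonzero field $\bz=\lim_{t\to\infty}\bu(t)$ vanishes on an open piece of $\Gamma$, so it is not an infinitesimal rigid motion. Thus the open set $\Theta$ is nonempty. By \eqref{eq:nocancel}, $\varrho\ne0$, and so $F\not\equiv0$.

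Now suppose that $F=\wt F$, so that $\varrho=\wt\varrho$. Let $B\subset\Omega\times\mathbb S$ be the set of unmatched points. It is a Borel set: its complement is the projection of the relatively closed set defined by \eqref{eq:match}, and so is $\sigma$-compact. The signals of points of $B$ are nonzero, since the zero signal is matched by $\wt G=0$. If $B$ had positive measure, we could choose $K\subset(0,T)\times B$ as in \eqref{eq:nocancel}. But no point of $\wt\Theta$ is mapped into $\pi(K)$, because a multiple of a signal of $\wt{\mathcal R}$ is again a signal of $\wt{\mathcal R}$. So $\wt\varrho(\pi(K))=0$, a contradiction.
\end{proof}

\begin{lemma}[Local rigidity]\label{lem:local}
Suppose that $\mathcal R$ satisfies (N1) and that $F=\wt F$. Then there are a ball $O\subset\wt\Omega$, a similarity $\tau$ of $\R^3$ with $\tau(O)\subset\Omega$ and linear part $L$, and a constant $q\ne0$, such that
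\[
e(\wt\bu_\lambda)=q\,L^t\,\big(e(\bu_\lambda)\circ\tau\big)\,L\qquad\text{in }O,\text{ for all }\lambda>0 .
\]
\end{lemma}

\begin{proof}
Choose 21 of the $\phi_j$ whose jets at $x_0$ are a basis, and let $\mathcal F$ be their span. For $x$ in a neighbourhood $O_0$ of $x_0$, the map $\phi\mapsto J\phi(x)$ is an isomorphism from $\mathcal F$ onto $\mathbb J$. So we may prescribe this jet freely and, by linearity, give it complex values.

To $\phi=\sum\alpha_j\nu^{j/2}\phi_j\in\mathcal F$ we associate $\wt\phi=\sum\alpha_j\wt\nu^{\,j/2}\wt\phi_j$. Define analytic maps into the dual space $\mathcal F^*$ by
\[
\Psi(x,G)\,\phi=G:\nabla^2\phi(x),\qquad\wt\Psi(\wt x,\wt G)\,\phi=\wt G:\nabla^2\wt\phi(\wt x).
\]
By \eqref{eq:match} and \eqref{eq:asym}, matched points have the same image.

\emph{Step 1: the image of $\Psi$ and its straight segments.} Let $x\in O_0$ and $G\ne0$, and suppose that $d\Psi(\dot x,\dot G)=0$. Testing with the jets $(S,0,0)$, $S\in\mathbb S$, gives $\dot G=0$. Testing with $(0,\omega^{\otimes3},0)$ gives $(\omega\cdot G\omega)(\omega\cdot\dot x)=0$ on $\mathcal C$, so $\dot x=0$. Hence $\Psi$ embeds some nonempty open set $U\subset O_0\times(\mathbb S\setminus\{0\})$ as an analytic submanifold $\mathcal M$ of dimension 8.

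Let $(x(s),G(s))$ be a smooth curve in $U$ whose image is affine in $s$. We differentiate twice and test with the jet $(0,0,\omega^{\otimes4})$ at $x(s)$. This gives $(\omega\cdot G\omega)(\omega\cdot\dot x)^2=0$ on $\mathcal C$. So $x(s)$ is constant.

\emph{Step 2: a map between the domains.} Let $\Sigma\subset\wt\Omega\times\mathbb S$ be the $\sigma$-compact set of points matched with a point of $U$. By Lemma \ref{lem:match}, $\wt\Psi(\Sigma)$ has full measure in $\mathcal M$. By the area formula, $\wt\Psi$ has rank 8 on a subset of $\Sigma$ of positive measure. Choose a density point belonging to this subset.

Near the image of this point, $\mathcal M$ is defined by analytic equations. Their compositions with $\wt\Psi$ vanish on a set of positive measure, and hence identically. So $\wt\Psi$ maps a small product of balls $O\times B_0$ into $\mathcal M$, and $(\Psi|_U)^{-1}\circ\wt\Psi$ is an analytic local diffeomorphism there.

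The map $\wt\Psi$ is linear in $\wt G$. By Step 1, the first component of this diffeomorphism is therefore independent of $\wt G$. Since $\Psi(x,\cdot)$ is linear and injective, the diffeomorphism has the form
\[
(\wt x,\wt G)\mapsto\big(\tau(\wt x),\,M(\wt x)^*\wt G\big),
\]
with $\tau$ and $M:O\to\mathcal L(\mathbb S)$ analytic. Its Jacobian matrix is block triangular, so $L=\nabla\tau$ and $M$ are invertible.

Each point of $\Sigma\cap(O\times B_0)$ is matched with its image under this map, because $\Psi|_U$ is injective. This set has positive measure. So \eqref{eq:match} and analyticity give the first of the following identities in $O$, and \eqref{eq:asym} then gives the second:
\begin{equation}\label{eq:M}
e(\wt\bu_\lambda)=M\big(e(\bu_\lambda)\circ\tau\big)\quad(\lambda>0),\qquad
\nabla^2\wt\phi=M\big(\nabla^2\phi\circ\tau\big)\quad(\phi\in\mathcal F).
\end{equation}

\emph{Step 3: $\tau$ is conformal.} By \eqref{eq:M}, the tensor $\partial_k\big[M(\nabla^2\phi\circ\tau)\big]_{ij}$ is symmetric in $i,j,k$. Fix $\wt x\in O$ and $\omega\in\mathcal C$, and put $\eta=L^t\omega\neq0$. Prescribing $J\phi(\tau(\wt x))=(0,\omega^{\otimes3},0)$ shows that $[M(\omega\otimes\omega)]_{ij}\,\eta_k$ is symmetric. Hence
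\[
M(\omega\otimes\omega)=q\,\eta\otimes\eta
\]
for a scalar $q=q(\wt x,\omega)$, which is nonzero since $M$ is invertible. Taking traces gives $\omega\cdot LL^t\omega=0$ on $\mathcal C$. So $LL^t=e^{2\sigma}\,\mathrm{Id}$, for an analytic function $\sigma$ on $O$.

The number $q(\wt x,\omega)$ is an eigenvalue of the operator $S\mapsto(L^t)^{-1}(MS)L^{-1}$, and it is continuous on the connected set $\mathcal C$. It is therefore independent of $\omega$. Thus $MS=q\,L^tSL$ for all $S\in\mathbb S$, where $q$ is a real analytic function on $O$ without zeros.

\emph{Step 4: $\sigma$ and $q$ are constant.} Now prescribe $J\phi(\tau(\wt x))=(\omega\otimes\omega,0,0)$. We find that $Y_{ijk}=\partial_k(q\,\eta_i\eta_j)$ is symmetric, where $\eta=\nabla(\omega\cdot\tau)$. Differentiating $\partial_i\tau\cdot\partial_j\tau=e^{2\sigma}\delta_{ij}$ gives
\begin{equation}\label{eq:conformal}
\partial_k\eta_i=\eta_k\,\partial_i\sigma+\eta_i\,\partial_k\sigma-\delta_{ik}\,\nabla\sigma\cdot\eta .
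\end{equation}
Let $d$ be a real unit vector orthogonal to $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$ at $\wt x$. Summing over $i$ and $k$, we obtain
\[
0=Y_{ikj}\,d_id_k=Y_{ijk}\,d_id_k=-q\,(\nabla\sigma\cdot\eta)\,\eta_j .
\]
As $\eta$ ranges over $\mathcal C$, it follows that $\nabla\sigma=0$. By \eqref{eq:conformal}, $L$ is constant, so $\tau$ is a similarity. Finally, the symmetry of $Y_{ijk}=\eta_i\eta_j\,\partial_kq$ makes $\nabla q$ parallel to every $\eta\in\mathcal C$. So $q$ is constant.
\end{proof}

We can now prove the main result.

\begin{theorem}[Determination of the reservoir]\label{th:main}
Let $T,c>0$. Let $\mathcal R$ and $\wt{\mathcal R}$ be reservoirs as in Section 2.1, with flows governed by \eqref{eq:state}, and suppose that the profile of $\mathcal R$ satisfies (N1). If $\mathcal K=\wt{\mathcal K}$ on $\mathcal U_{ad}$, then there is an isometry $\tau$ of $\R^3$ such that
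\[
\tau(\wt\Omega)=\Omega,\qquad\wt b=\pm\,b\circ\tau,\qquad\wt\nu=\nu,\qquad\wt\nu_{tur}=\nu_{tur}.
\]
If the profile of $\mathcal R$ also satisfies (N2), the sign is $+$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:expansion}, $Z=\wt Z$, $Q=\wt Q$ and $F=\wt F$. Take $O$, $\tau$, $L$ and $q$ from Lemma \ref{lem:local}, and let $\kappa>0$ be the ratio of $\tau$. Put
\[
\widehat\Omega=\tau^{-1}(\Omega),\qquad\widehat\bu_\lambda=q\,L^t\,(\bu_\lambda\circ\tau).
\]
By Lemmas \ref{lem:linear} and \ref{lem:layer}, each of the families $\widehat\bu_\lambda$ and $\wt\bu_\lambda$ has the following properties on its own domain:
\begin{itemize}
\item it is analytic inside and smooth up to the boundary;
\item its trace is normal to the boundary and independent of $\lambda$;
\item it has an interior expansion in powers of $\lambda^{-1/2}$, in which the coefficient of $\lambda^{-1/2}$ is the gradient of a nonconstant harmonic function.
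\end{itemize}

Let $D$ be the component of $\widehat\Omega\cap\wt\Omega$ that contains $O$. By analytic continuation, the two families have the same strain in $D$. So their difference $\wt\bu_\lambda-\widehat\bu_\lambda$ coincides in $D$ with an infinitesimal rigid motion $\br_\lambda$. The fields $\br_\lambda$ are affine and have an expansion in $O$, so they have one on all bounded subsets of $\R^3$.

Suppose that $D\ne\wt\Omega$. Then $\wt\Omega$ contains a point of $\partial D$, and this point lies on $\partial\widehat\Omega$. Choose a neighbourhood $V\subset\wt\Omega$ of it such that $V\cap\widehat\Omega$ is connected, and hence contained in $D$. The field $\wt\bu_\lambda-\br_\lambda$ has an expansion throughout $V$. On $V\cap\partial\widehat\Omega$ it equals the trace of $\widehat\bu_\lambda$, which is independent of $\lambda$. So its coefficient of $\lambda^{-1/2}$ vanishes on that surface. In $V\cap\widehat\Omega$, however, this coefficient is the gradient of a nonconstant harmonic function. This contradicts uniqueness in the Cauchy problem. Hence $D=\wt\Omega$, and the same argument with the two families exchanged gives $D=\widehat\Omega$.

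Now $\br_\lambda$ is normal to the whole of $\partial D$. So $\int_D\operatorname{curl}\br_\lambda=\int_{\partial D}\bn\times\br_\lambda=\mathbf 0$, and $\br_\lambda$ is constant. A constant field normal to all of $\partial D$ is zero. Therefore $\wt\bu_\lambda=\widehat\bu_\lambda$, and
\[
\wt b=q\kappa\,b\circ\tau,\qquad\nabla\wt\phi_0=q\,L^t(\nabla\phi_0\circ\tau).
\]
The normalization $\int|\wt b|=\int|b|=2$ gives $|q|=\kappa$. Then $\wt I=q^2\kappa^{-1}I=\kappa I$, and Lemma \ref{lem:ZQ} gives $\kappa=1$.

Thus $\tau$ is an isometry. Identifying the domains by it, we have $\wt b=\pm b$ and $\wt\bu_\lambda=\pm\bu_\lambda$. By linearity, $\nabla\wt\phi_1=\pm\nabla\phi_1\not\equiv\mathbf 0$, so \eqref{eq:asym} gives $\wt\nu=\nu$. The formulas of Lemma \ref{lem:expansion} now read
\[
\wt F=\frac{\wt\nu_{tur}}{\nu_{tur}}\,F,\qquad\wt Q=\pm\,Q .
\]
Since $F\not\equiv0$ by Lemma \ref{lem:match}, $\wt\nu_{tur}=\nu_{tur}$. Under (N2), $Q\not\equiv0$ by Lemma \ref{lem:ZQ}, so the sign is $+$.
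\end{proof}

\begin{remark}
Theorem \ref{th:main} assumes no knowledge of any part of the boundary, of the topology, or of the profile. It is a uniqueness result for exact data from infinitely many experiments, and we prove no stability estimate. Condition (N1) fails when the domain and the profile share an axis of revolution, and we do not know whether it can be removed. The proof also needs $\nu_{tur}>0$, and it uses flow rates of both signs to separate $F$ from $Q$.
\end{remark}

\section{An example: the linearized response is not enough}

By the \emph{linearized head} we mean $\int_\Omega[\partial_t\by_g\cdot\bz+2\nu\, e(\by_g):e(\bz)]$, which is \eqref{eq:head} for the Stokes system. The following construction uses a pair of homometric sets due to Patterson \cite{Pat}.

\begin{proposition}
There are two profiles on the unit sphere that are not congruent, even up to sign, with the following properties for any common viscosities. Their linearized heads coincide on $(0,T)$ for every $g\in\mathcal U$, but their measurements $\mathcal K$ differ for some $g\in\mathcal U_{ad}$.
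\end{proposition}

\begin{proof}
Let $R$ be the rotation by $\pi/4$ about the vertical axis. Let $b_C\ge0$ be smooth and axisymmetric, with integral $1$, and positive exactly on a small polar cap. Let $\beta\ge0$ be smooth, with integral $1/4$, and positive exactly on a small cap centred on the equator. Put $\beta_0=b_C/4-\beta$, and define
\[
b^S=\sum_{k\in S}\beta_0\circ R^{k}\qquad\text{for}\quad S=S_1=\{0,1,3,4\}\quad\text{and}\quad S=S_2=\{0,1,2,5\}.
\]
Each profile describes one collector and an injector with four outlets. Three outlets are consecutive for $S_2$ but not for $S_1$, so the profiles are not congruent. Counting the components of their positive and negative sets excludes a change of sign.

For fixed $g$ and $t$, the linearized head is a rotation-invariant quadratic form on the functions of zero mean. Its value at $b^S$ therefore depends only on the multiset of differences $k-l$ modulo 8, with $k,l\in S$. For both sets, the six pairs of distinct elements have cyclic distances $1,1,2,3,3,4$. So the linearized heads coincide.

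Finally, replace $\beta$ by $\beta+sb_N$, with $b_N$ as in the proof of Theorem \ref{th:generic}, supported near the centre of the equatorial cap. By \eqref{eq:packet}, the other three rotated copies of $b_N$ do not affect the rescaled limit at that centre. So, for large $N$ and a suitable small $s$, the profile $b^{S_1}$ satisfies (N1). By Theorem \ref{th:main}, the two measurements differ.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACFKO} C. Alvarez, C. Conca, L. Friz, O. Kavian, J.H. Ortega: Identification of immersed obstacles via boundary measurements. Inverse Problems 21 (2005).
\bibitem{CW} S. Chen, X. Wang: Can one hear the shape of a drum? Yes, if struck hard enough. arXiv:2612.29008.
\bibitem{DFO} A. Doubova, E. Fern\'andez-Cara, J.H. Ortega: On the identification of a single body immersed in a Navier-Stokes fluid. European J. Appl. Math. 18 (2007).
\bibitem{FAM} F.J. Fern\'andez, L.J. Alvarez-V\'azquez, A. Mart\'inez: On existence and uniqueness of solution for a hydrodynamic problem related to water artificial circulation in a lake. arXiv:1902.00277.
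\bibitem{FMA} F.J. Fern\'andez, A. Mart\'inez, L.J. Alvarez-V\'azquez: An optimization problem related to water artificial recirculation for controlling eutrophication. arXiv:1902.00283.
\bibitem{Fug} B. Fuglede: Harmonic morphisms between Riemannian manifolds. Ann. Inst. Fourier 28 (1978).
\bibitem{Hardin} C.D. Hardin: Isometries on subspaces of $L^p$. Indiana Univ. Math. J. 30 (1981).
\bibitem{Kac} M. Kac: Can one hear the shape of a drum? Amer. Math. Monthly 73 (1966).
\bibitem{KOZ} Y. Kian, L. Oksanen, Z. Zhao: Inverse problem for the geometric Navier-Stokes equations. arXiv:2602.08644.
\bibitem{KLU} Y. Kurylev, M. Lassas, G. Uhlmann: Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. Invent. Math. 212 (2018).
\bibitem{Pat} A.L. Patterson: Ambiguities in the X-ray analysis of crystal structures. Phys. Rev. 65 (1944).
\bibitem{Ros} J. Rosi\'nski: On uniqueness of the spectral representation of stable processes. J. Theoret. Probab. 7 (1994).
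\bibitem{Rudin} W. Rudin: $L^p$-isometries and equimeasurability. Indiana Univ. Math. J. 25 (1976).
\bibitem{ST} M. Salo, L. Tzou: Inverse problems for semilinear elliptic PDE with measurements at a single point. arXiv:2202.05290.
\bibitem{Sohr} H. Sohr: The Navier-Stokes Equations. An Elementary Functional Analytic Approach. Birkh\"auser (2001).
\bibitem{Taylor} M.E. Taylor: Partial Differential Equations II, 2nd edn. Springer (2011).
\bibitem{Tzou} L. Tzou: Determining Riemannian manifolds from nonlinear wave observations at a single point. Inverse Problems 39, 115001 (2023).
\bibitem{VL} M.I. Vishik, L.A. Lyusternik: Regular degeneration and boundary layer for linear differential equations with small parameter. Uspekhi Mat. Nauk 12 (1957).
\end{thebibliography}

\end{document}
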